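# A Characterization of Optimal Adaptive Radii for the Non-monotone Newton Trust Region Method

Claude

*Autonomous unpublished manuscript*

**Abstract -** *Adaptive trust region methods compute the radius from the current gradient $g$ and model matrix $H$. We determine which radius formulas give the optimal worst-case complexity. The setting has exact Hessians, exactly solved sub-problems, the usual monotone or non-monotone ratio test, and a traditional radius as a safeguard. Consider functions with $L$-Lipschitz Hessian and initial gap $D$, and initial safeguards of at least $(\varepsilon/L)^{1/2}$. A formula uniformly guarantees $\|g\|\le\varepsilon$ within $O(DL^{1/2}\varepsilon^{-3/2})$ sub-problems, up to additive logarithms, if and only if two conditions hold. Every step $d$ that it permits must predict a reduction of at least $a\|g\|\|d\|$, and the step at the full radius must satisfy $\|Hd\|\ge b\|g\|$, for constants $a,b>0$. The same conditions characterize optimality for every Hölder exponent of the Hessian. In dimension at least two, the traditional method, the Zhang–Zhang–Liao radius and both standard Shi–Guo radii fail them. A Shi–Guo radius based on the median curvature satisfies them. If the Hessian is bounded as well as Lipschitz, the Cauchy length radius has worst-case order exactly $\varepsilon^{-8/5}$ in dimension at least two.*

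**Keywords:** *adaptive trust region method, unconstrained optimization, non-monotone technique, angle condition, worst-case complexity.*

## 1. INTRODUCTION

We study the problem

$$\min f(x),\quad x\in R^n, \tag{1}$$

for a twice continuously differentiable and possibly nonconvex function $f$. Our notation is as follows.

- $\|\cdot\|$ denotes the Euclidean norm or the induced operator norm.
- $f_k$, $g_k$ and $H_k$ are the value, gradient and Hessian of $f$ at the iterate $x_k$, and $d_k$ is the step from $x_k$.
- $G_k=\|g_k\|$ and $r_k=\|d_k\|$. Likewise $G=\|g\|$ and $r=\|d\|$.

A Newton trust region method obtains its step from the sub-problem

$$\max\ pred(d)=-g^Td-\tfrac12d^THd,\qquad s.t.\ \|d\|\le\Delta, \tag{2}$$

with $(g,H,\Delta)=(g_k,H_k,\Delta_k)$. We write $S(g,H,\Delta)$ for the set of global solutions of (2), and $pred_k=pred(d_k)$. The traditional method accepts steps and updates the radius according to

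$$\rho_k=\frac{f_k-f(x_k+d_k)}{pred_k}. \tag{3}$$

Adaptive methods try to save sub-problems by computing the radius from $g$ and $H$. For positive definite $H$, Zhang, Zhang and Liao [4] start from the radius $\|g\|\|H^{-1}\|$. Shi and Guo [2, 3] choose a direction $q\ne0$ with

$$-g^Tq\ge\tau\|g\|\|q\|,\qquad \tau\in(0,1], \tag{4}$$

and start from the distance to the minimizer of the model along $q$,

$$\ell_q=\frac{-g^Tq}{q^THq}\,\|q\|. \tag{5}$$

When $q^THq\le0$ they shift $H$; we put $\ell_q=\infty$ instead. The standard choices are $q=-g$, for which $\ell_q$ is the length of the Cauchy step, and $q=-H^{-1}g$. Kamandi, Amini and Ahookhosh [5] take $q$ to be the previous step when it satisfies the angle condition.

A second line of work relaxes the acceptance test. Grippo, Lampariello and Lucidi [6] compare with $F_k=\max_{0\le j\le\min\{k,M\}}f_{k-j}$. Ahookhosh and Amini [7] use

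$$R_k=\eta_kF_k+(1-\eta_k)f_k,\qquad \bar\rho_k=\frac{R_k-f(x_k+d_k)}{pred_k}, \tag{6}$$

where $0\le\eta_k\le\eta_{\max}\le1$. Li, Zhou, Wu and Sun [1] combined the Shi–Guo radius with (6) and studied global convergence. A convergence theorem does not tell us whether an adaptive radius really saves sub-problems, or which formula to prefer. The $O(\varepsilon^{-2})$ bounds known for broad classes of radius updates [8, 9] do not separate the formulas either.

Complexity theory supplies a benchmark. If the Hessian is $L$-Lipschitz and $f_0-\inf f\le D$, the best dimension-free bound for reaching $G_k\le\varepsilon$ has order $DL^{1/2}\varepsilon^{-3/2}$ [10]. For $\nu$-Hölder Hessians, the order $\varepsilon^{-(2+\nu)/(1+\nu)}$ is best possible in a wide class of second-order methods [11]. The traditional method can need order $\varepsilon^{-2}$ iterations [11, 12].

Trust region methods that reach or nearly reach the benchmark without knowing $L$ have been obtained by changing the acceptance test [13, 14, 15] or regularizing the model [16]. The sharpest results are those of Hamad and Hinder [14] and their Hölder extension by Sirotenko [15]; both add a gradient term to the denominator of (3). In the other direction, Jiang, Marumo, Jiang and Takeda [17] showed that two classes of radius updates cannot attain the benchmark uniformly in $L$ and $D$. One class keeps the radius at least as large as the last step when $\rho_k\ge1$, and the other uses only past ratios. Radii computed from $g$ and $H$ generally belong to neither class.

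We settle the question for all such radii, in the framework of Algorithm 1 below. A *radius rule* is any function $\ell(g,H)\in(0,\infty]$ of a vector $g\ne0$ and a symmetric matrix $H$. No continuity or invariance is assumed. Consider two conditions.

**(A)** There is $a\in(0,1]$ such that $pred(d)\ge a\|g\|\|d\|$ for all $(g,H)$, all finite $\Delta\in(0,\ell(g,H)]$ and all $d\in S(g,H,\Delta)$.

**(B)** There is $b\in(0,1]$ such that $\|Hd\|\ge b\|g\|$ for all $(g,H)$ with $\ell(g,H)<\infty$ and all $d\in S(g,H,\ell(g,H))$.

Our main result, Theorem 6, states that a rule attains the benchmark uniformly under assumptions (H1)–(H3) below if and only if it satisfies (A) and (B). Neither condition mentions $f$, $L$, $\nu$ or $\varepsilon$.

Condition (A) says that the radius is not too long. It plays the role of the extra term in the ratio of [14]. For positive semidefinite $H$ it is equivalent, up to a factor of two, to the angle condition (4) for the step itself. Condition (B) says that the radius is not too short. The main difficulty is that (B) bounds neither the step length from below nor the next gradient from above. We overcome it with an indefinite Lyapunov function.

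Section 2 presents the method and its basic properties. Section 3 proves the characterization. Section 4 applies it to known radii, constructs an optimal Shi–Guo radius, and analyzes two cheaper ones. Section 5 concludes.

## 2. THE ADAPTIVE TRUST REGION METHOD

Let $\varepsilon>0$ be the stopping tolerance. We use the following assumptions.

**(H1)** $f(x_0)-\inf f\le D<\infty$.

**(H2)** $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|^\nu$ for all $x,y$, where $L>0$ and $\nu\in(0,1]$.

**(H3)** The initial safeguard satisfies $\bar\Delta_0\ge h$, where $h=(\varepsilon/L)^{1/(1+\nu)}$.

For any fixed $\bar\Delta_0$, (H3) holds once $\varepsilon$ is small. The algorithm does not use $D$, $L$ or $\nu$.

**Algorithm 1** (Non-monotone adaptive Newton trust region method)

**Step 1** Choose $x_0$, $\bar\Delta_0\in(0,\infty)$, $0<\mu<\mu_2<1$, $0<\gamma_1<1\le\gamma_2$, $\eta_{\max}\in[0,1]$ and an integer $M\ge0$. Set $\bar\Delta=\bar\Delta_0$ and $k=0$.

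**Step 2** If $G_k\le\varepsilon$, stop. Otherwise set $\ell_k=\ell(g_k,H_k)$ and choose $\eta_k\in[0,\eta_{\max}]$.

**Step 3** Set $\Delta_k=\min\{\ell_k,\bar\Delta\}$ and compute $d_k\in S(g_k,H_k,\Delta_k)$.

**Step 4** If $\bar\rho_k<\mu$, set $\bar\Delta=\gamma_1\|d_k\|$ and return to Step 3.

**Step 5** Set $x_{k+1}=x_k+d_k$. If $\rho_k\ge\mu_2$, replace $\bar\Delta$ by $\max\{\bar\Delta,\gamma_2\|d_k\|\}$. Increase $k$ by one and return to Step 2.

For $\ell\equiv\infty$ and $M=0$ this is the traditional method. For $\ell_k=\ell_{q_k}$ it is the method of [1] with exact Hessians and two changes. Backtracking acts on a safeguard that is remembered between iterations, and nonpositive curvature gives $\ell_k=\infty$. The second change cannot be avoided entirely, since (B) forces $\ell(g,0)=\infty$.

We write $T$ for the total number of sub-problems solved. Each costs one function evaluation. Unless we speak of a trial step, $d_k$ is the accepted step.

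For every $d\in S(g,H,\Delta)$ there is $\lambda\ge0$ such that [18, Section 7.2]

$$(H+\lambda I)d=-g,\qquad H+\lambda I\succeq0,\qquad \lambda(\Delta-r)=0. \tag{7}$$

Consequently

$$-g^Td\ge0,\qquad pred(d)=\tfrac12(-g^Td+\lambda r^2),\qquad d^THd\le Gr-\lambda r^2. \tag{8}$$

By (H2) and Taylor's theorem, trial steps and accepted steps satisfy, respectively,

$$|f_k-f(x_k+d_k)-pred_k|\le Lr_k^{2+\nu}, \tag{9}$$

$$g_{k+1}=-\lambda_kd_k+e_k,\qquad \|e_k\|\le Lr_k^{1+\nu}. \tag{10}$$

In the next two lemmas we assume (H1)–(H3) and that every trial step satisfies the inequality in (A). The numbers $\ell_k$ may depend on the whole history. Fix $\sigma$ and $r_*$ with

$$0<\sigma\le\gamma_1a\min\{\mu,1-\mu_2\},\qquad 0<r_*\le\sigma h. \tag{11}$$

Then $Lr_*^{1+\nu}\le\sigma^{1+\nu}\varepsilon\le\sigma\varepsilon$. Call iteration $k$ *short* if $r_k<r_*$ and *long* otherwise. Call it *final* if $G_{k+1}\le\varepsilon$.

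**Lemma 1** The loop between Steps 3 and 4 is finite. The number of rejections in the first $N$ iterations is at most

$$\frac{N\ln\gamma_2+\ln(\bar\Delta_0/r_*)}{\ln(1/\gamma_1)}.$$

A short iteration has $\rho_k\ge\mu_2$. A short iteration that is not final has $r_k=\Delta_k=\ell_k$.

**Proof.** If a trial step has $r_k\le r_*/\gamma_1$, then (9), (A) and (11) give

$$|\rho_k-1|\le\frac{Lr_k^{1+\nu}}{a\varepsilon}\le\frac{r_k}{ah}\le1-\mu_2.$$

Since $R_k\ge f_k$, we have $\bar\rho_k\ge\rho_k\ge\mu_2$, and the step is accepted. Hence $\bar\Delta\ge r_*$ throughout. A rejection multiplies $\bar\Delta$ by at most $\gamma_1$, and an acceptance by at most $\gamma_2$. This proves the first three claims.

If $k$ is short and $\lambda_k=0$, then (10) gives $G_{k+1}\le\sigma\varepsilon$, so $k$ is final. If $k$ is short and $\lambda_k>0$, then $\Delta_k=r_k<\bar\Delta$, so $\Delta_k=\ell_k$. ∎

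A non-monotone method can give back most of a large reduction in later iterations. The next lemma shows that its logarithm is retained, which is all we need.

**Lemma 2** Put $K_k=pred_k/(a\varepsilon r_*)$. Every long iteration satisfies

$$K_k\ge1,\quad G_k\le K_k\varepsilon,\quad r_k\le K_kr_*,\quad \lambda_kr_k\le2K_k\varepsilon,\quad G_{k+1}\le3K_k^2\varepsilon. \tag{12}$$

Moreover,

$$\Sigma:=\sum_{k\ \mathrm{long}}\ln(1+K_k)\le\frac{(M+1)c_MD}{\mu a\varepsilon r_*},\qquad c_M=\min\Big\{3^M,\ 1+M\ln\frac1{1-\eta_{\max}}\Big\}, \tag{13}$$

where the second entry of the minimum is omitted if $\eta_{\max}=1$.

**Proof.** By (A), $K_k\ge(G_k/\varepsilon)(r_k/r_*)$, which gives the first three inequalities in (12). The fourth follows from $pred_k\ge\lambda_kr_k^2/2$, and the fifth then follows from (10).

Put $\delta_*=\mu a\varepsilon r_*$. If the algorithm stops at $x_N$, set $f_j=f_N$ for $j>N$ and regard the added iterations as short. Since $f_{j+1}\le F_j$, the sequence $\{F_j\}$ is nonincreasing.

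Fix a long $k$ and put $u_j=(F_k-f_j)/\delta_*$ for $j>k$. The acceptance test gives $u_{k+1}\ge K_k\ge1$. If $j>k$ is short, then $u_{j+1}\ge u_j$. If $j>k$ is long, the acceptance test and (9) give

$$u_{j+1}\ge(1-\eta_j)u_j+K_j,\qquad u_j-u_{j+1}\le Lr_j^{2+\nu}/\delta_*\le K_j^3.$$

Thus, for all $j>k$,

$$u_j\ge1,\qquad 1+u_j\le(1+u_{j+1})^3,\qquad (1-\eta_{\max})(1+u_j)\le1+u_{j+1}.$$

Iterating either of the last two inequalities at most $M$ times gives $\ln(1+K_k)\le c_Mu_j$ for $k+1\le j\le k+M+1$. The smallest of these $u_j$ equals $(F_k-F_{k+M+1})/\delta_*$. Since $\sum_k(F_k-F_{k+M+1})\le(M+1)D$, we obtain (13). ∎

## 3. GLOBAL COMPLEXITY

Put

$$\Lambda=1+\ln(1+G_0/\varepsilon)+\ln(\bar\Delta_0/h).$$

Fix $n$, $\nu$ and the *parameters* $\mu,\mu_2,\gamma_1,\gamma_2,M,\eta_{\max}$. We call a radius rule *$\nu$-optimal* if there is a constant $C$ such that

$$T\le C\Big(\frac{D}{\varepsilon h}+\Lambda\Big)=C\Big(DL^{\frac1{1+\nu}}\varepsilon^{-\frac{2+\nu}{1+\nu}}+\Lambda\Big) \tag{14}$$

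for all $f,x_0,D,L,\varepsilon,\bar\Delta_0$ satisfying (H1)–(H3), and for all choices of $\eta_k$ and $d_k$ allowed by Algorithm 1.

Long iterations are counted by Lemma 2. For short iterations we use the following observation. On a quadratic, a trust region step shrinks the components of the gradient along positive eigenvalues and enlarges those along negative eigenvalues. Both effects decrease $g^T\mathrm{sign}(H)g$. Because the Hessian varies, we smooth the sign function. Define

$$s=\frac{\sqrt\sigma\,\varepsilon}{r_*},\qquad \phi(t)=\arctan\frac ts,\qquad V_k=g_k^T\phi(H_k)g_k,\qquad P_k=\operatorname{arsinh}\frac{V_k}{\varepsilon^2}.$$

Note that $|V_k|\le\frac\pi2G_k^2$ and $|P_k|\le\ln(1+\pi G_k^2/\varepsilon^2)$.

**Lemma 3** Suppose that (H2) and (11) hold, $b\in(0,1]$ and $\sqrt\sigma\le b^2/168$. If iteration $k$ is short and not final, and $\|H_kd_k\|\ge bG_k$, then

$$P_k-P_{k+1}\ge b^2/48.$$

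**Proof.** Drop the index $k$, write $+$ for $k+1$, and put $w=g+Hd=-\lambda d$. Let $\xi_i$ be the eigenvalues of $H$, and let $d^{(i)}$ be the coordinates of $d$ in an orthonormal eigenbasis. By (7), $\xi_i+2\lambda\ge|\xi_i|$. Also $|\phi(\xi_i)|\ge\pi/4$ when $|\xi_i|\ge s$. Hence

$$\begin{aligned}
g^T\phi(H)g-w^T\phi(H)w&=\sum_i\phi(\xi_i)\,\xi_i(\xi_i+2\lambda)(d^{(i)})^2\\
&\ge\sum_i|\phi(\xi_i)|\,\xi_i^2(d^{(i)})^2\ \ge\ \frac\pi4\max\{0,\|Hd\|^2-s^2r^2\}.
\end{aligned} \tag{15}$$

This inequality holds for every step.

Put $\Gamma=\max\{G,G_+\}>\varepsilon$. Since $\|e\|\le\sigma\varepsilon$, we have $\Gamma\le2G+\|Hd\|\le3\|Hd\|/b$. Also $s^2r^2\le\sigma\varepsilon^2$. So the right side of (15) is at least $(b^2/12-\sigma)\Gamma^2$.

Replacing $w$ by $g_+=w+e$ changes $w^T\phi(H)w$ by at most

$$\tfrac\pi2\|e\|(2G_++\|e\|)\le5\sigma\Gamma^2.$$

To replace $H$ by $H_+$, use $\phi(t)=\int_s^\infty\mathrm{Re}\,(t+iy)^{-1}dy$. The resolvent identity gives

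$$\|\phi(H_+)-\phi(H)\|\le\int_s^\infty\frac{\|H_+-H\|}{y^2}\,dy\le\frac{Lr_*^\nu}{s}\le\sqrt\sigma.$$

Altogether,

$$V_k-V_{k+1}\ge(b^2/12-7\sqrt\sigma)\Gamma^2\ge b^2\Gamma^2/24.$$

For $|V|\le\frac\pi2\Gamma^2$, the derivative of $\operatorname{arsinh}(V/\varepsilon^2)$ is $(\varepsilon^4+V^2)^{-1/2}\ge1/(2\Gamma^2)$. The claim follows. ∎

**Theorem 4** Suppose that (H1)–(H3), (A) and (B) hold. Then Algorithm 1 stops, and (14) holds with a constant depending only on $a$, $b$ and the parameters. In particular, the constant is independent of $n$ and $\nu$, and no bound on $\|H_k\|$ is needed.

**Proof.** Take the largest $\sigma$ allowed by (11) and Lemma 3, and put $r_*=\sigma h$. By Lemma 1 and (B), Lemma 3 applies to every short iteration that is not final. By Lemma 2, there are at most $\Sigma/\ln2$ long iterations.

Suppose that the algorithm does not stop. Then all late iterations are short, so $P_k\to-\infty$. They also satisfy $f_k-f_{k+1}\ge\mu_2a\varepsilon r_k$. Hence $\sum r_k<\infty$, the iterates converge, and $\{P_k\}$ is bounded. This is a contradiction.

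Let the algorithm stop at $x_N$; we may assume $N\ge1$. For a long $k$, (12) gives

$$\max\{|P_k|,|P_{k+1}|\}\le\ln(1+9\pi K_k^4)\le9\ln(1+K_k). \tag{16}$$

If iteration $N-1$ is long, (16) bounds $P_{N-1}$ from below. If it is short, its vector $w$ has norm at most $2\varepsilon$. Then (15) gives $V_{N-1}\ge-2\pi\varepsilon^2$, so $P_{N-1}\ge-3$.

Summing $P_k-P_{k+1}$ over $k\le N-2$ bounds the number of short iterations, and we obtain

$$N\le1+\frac{\Sigma}{\ln2}+\frac{48}{b^2}\Big(\ln(1+\pi G_0^2/\varepsilon^2)+3+18\Sigma\Big).$$

Now (13) and the count of rejections in Lemma 1 give (14). ∎

The proof uses (A) and (B) only along the run. It therefore also covers history-dependent radii that satisfy the two inequalities.

For the converse, we build a function on which one prescribed step repeats. Such chains appear for particular steps in [11, 12, 17]. We need one for an arbitrary triple $(g,H,d)$, with a Hölder constant that depends on $\|Hd\|$ and not on $\|H\|$.

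**Lemma 5** There is an absolute constant $c_0\ge1$ with the following property. Let $g,d\ne0$, $\omega\ge0$, $H\succeq-\omega I$ and $\delta,R>0$, and let $N\ge0$ be an integer. Put

$$E=|g^Td+\delta|+r\|Hd\|,\qquad \beta=\omega+(G+\delta/r)/R.$$

Then there is $f\in C^\infty(R^n)$ such that:

(i) $f(kd)=-k\delta$, $\nabla f(kd)=g$ and $\nabla^2f(kd)=H$ for $k=0,\dots,N$;

(ii) $\nabla^2f$ has $\nu$-Hölder constant at most $c_0(E/r^{2+\nu}+\beta/R^\nu)$;

(iii) $f\ge-N\delta-c_0(E+\beta R^2)$;

(iv) $\|\nabla^2f\|\le\|H\|+c_0(E/r^2+\beta)$.

**Proof.** Put $v=d/r$ and $\Pi=I-vv^T$, and write $x=tv+y$ with $y=\Pi x$. Let $\chi(z)\in[0,1]$ be a fixed smooth function of $\|z\|^2$ that equals $1$ for $\|z\|\le1/4$ and $0$ for $\|z\|\ge1/2$. Define

$$\psi(z)=\chi(z/r)\Big[(g^Tv+\delta/r)v^Tz+\tfrac12z^T(H-\Pi H\Pi)z\Big],\qquad \zeta(z)=\|z\|^2(1-\chi(z/R)),$$

$$f(x)=-\frac{\delta t}{r}+g^Ty+\tfrac12y^THy+\sum_{k=0}^N\psi(x-kd)+\beta\zeta(y)+\beta\zeta\big((t-Nr)_+v\big).$$

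Since $\zeta$ vanishes near $0$, the function $f$ is smooth, and (i) follows by differentiation.

We have $H-\Pi H\Pi=vv^TH+\Pi Hvv^T$, whose norm is at most $2\|Hd\|/r$. So the $j$-th derivative of $\psi$ is $O(E/r^j)$ for $0\le j\le3$. The supports of its translates have disjoint interiors. The second and third derivatives of $\zeta$ are $O(1)$ and $O(1/R)$. All these constants are absolute. This gives (iv), and interpolation between the second and third derivative bounds gives (ii).

Finally, $\zeta(z)\ge\|z\|^2-R^2$, and

$$g^Ty+\tfrac12y^THy+\beta\|y\|^2\ge-\frac{G^2}{2\beta},\qquad -\frac{\delta t}{r}+\beta(t-Nr)_+^2\ge-N\delta-\frac{(\delta/r)^2}{4\beta}.$$

Since $G$ and $\delta/r$ are at most $\beta R$, (iii) follows. ∎

**Theorem 6** Fix $n\ge1$ and the parameters of Algorithm 1. For any radius rule, the following statements are equivalent.

(a) The rule is $\nu$-optimal for some $\nu\in(0,1]$.

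(b) The rule is $\nu$-optimal for every $\nu\in(0,1]$.

(c) The rule satisfies (A) and (B).

**Proof.** Theorem 4 shows that (c) implies (b), and (b) implies (a). Suppose that (a) holds with constant $C$ and that (c) fails. Let $0<\theta\le1/(8c_0)$. In each case below we apply Lemma 5 and take $x_0=0$ and $\varepsilon=G/2$.

*Case 1: (A) fails.* There are $(g,H)$, a finite $\Delta\le\ell(g,H)$ and $d\in S(g,H,\Delta)$ with $pred(d)<\theta Gr$. Then also $d\in S(g,H,r)$. By (7) and (8), $\lambda r\le2G$ and $\|Hd\|\le3G$.

Take $\delta=\mu\,pred(d)$, $\omega=\lambda$ and $R=r$. Then $E\le4Gr$ and $\beta\le4G/r$, so (H2) holds with $L=16c_0\varepsilon/r^{1+\nu}$. Thus $h\le r\le16c_0h$, and

$$\delta\le32c_0\theta\,\varepsilon h.$$

Take $\bar\Delta_0=r$. At each point $kd$ with $k<N$, the radius is $r$ and the step $d$ has $\rho_k=\mu$. It is accepted, and $\bar\Delta$ does not change.

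*Case 2: (B) fails.* There are $(g,H)$ with $\ell(g,H)<\infty$ and $d\in S(g,H,\ell(g,H))$ with $\|Hd\|<\theta G$. Then $\lambda>0$, so $r=\ell(g,H)$.

Take $\delta=pred(d)\le2Gr$ and $\omega=\lambda$. Since $g^Td+\delta=-\frac12d^THd$, we have $E\le4\theta\varepsilon r$. Choose $R$ so large that $\beta/R^\nu\le4\theta\varepsilon/r^{1+\nu}$. Then (H2) holds with $L=8c_0\theta\varepsilon/r^{1+\nu}$. Thus

$$r=(8c_0\theta)^{1/(1+\nu)}h\le h,\qquad \delta\le4(8c_0\theta)^{1/2}\varepsilon h.$$

Take $\bar\Delta_0=h$. At each point $kd$ with $k<N$, the radius is $r$ and the step $d$ has $\rho_k=1$. It is accepted.

In both cases there is a run with $T\ge N$, and (H1)–(H3) hold with $D=N\delta+c_0(E+\beta R^2)$. Only $D$ depends on $N$ on the right side of (14). Dividing (14) by $N$ and letting $N\to\infty$ gives $1\le C\delta/(\varepsilon h)$. This is false for small $\theta$. ∎

For natural rules, failure has a much stronger consequence. Call a rule *scale invariant* if $\ell(\alpha g,\alpha'H)=(\alpha/\alpha')\ell(g,H)$ for all $\alpha,\alpha'>0$.

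**Corollary 7** Suppose that the restriction of a rule to positive definite $H$ is scale invariant and violates (A) or (B). Fix $\nu$ and $L,D,\bar\Delta_0>0$. Then, for every sufficiently small $\varepsilon$, the number of iterations is unbounded over the functions that satisfy (H1), (H2) and $G_0=2\varepsilon$.

**Proof.** Scaling preserves $pred(d)/(Gr)$ and $\|Hd\|/G$. In the preceding proof we may therefore set $G=2\varepsilon$ and choose $r$ freely.

In Case 1, take $r=\bar\Delta_0$. For small $\varepsilon$, the Hölder constant $16c_0\varepsilon/r^{1+\nu}$ is at most $L$.

In Case 2, take $r=(8c_0\theta)^{1/(1+\nu)}h$, $\omega=0$ and $R=12c_0h$. Then $\beta\le6\varepsilon/R$, and each term in Lemma 5(ii) is at most $L/2$. Also $r\le h\le\bar\Delta_0$ for small $\varepsilon$.

In both cases $c_0(E+\beta R^2)\le D/2$ for small $\varepsilon$, uniformly in $\theta$. We may take $N=\lfloor D/(2\delta)\rfloor$, which tends to infinity as $\theta\to0$. ∎

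## 4. RADII OF SHI–GUO TYPE

We first test some familiar formulas.

**Corollary 8** Let $n\ge2$. Suppose that, for positive definite $H$, a rule is given by one of the formulas

$$\infty,\qquad \|g\|\|H^{-1}\|,\qquad \|H^{-1}g\|,\qquad \|g\|^3/g^THg,\qquad \|g\|/\|H\|.$$

Then the rule is not $\nu$-optimal for any $\nu$, and the conclusion of Corollary 7 holds.

**Proof.** All five formulas are scale invariant. Let $z\downarrow0$. For $n>2$, extend the vectors below by zeros and the matrices by an identity block.

For $g=(z,1)^T$ and $H=\mathrm{diag}(z^2,1)$, the first three formulas permit the Newton step $d=-(1/z,1)^T$. It has $pred(d)=1$ and $Gr\ge1/z$, so (A) fails.

For $g=(1,z)^T$ and $H=\mathrm{diag}(z^3,1)$, the last two formulas give $\ell=O(z^{-2})$. Then $\|Hd\|\le z^3\ell+z\to0$, so (B) fails. ∎

Shi and Guo's construction nevertheless contains an optimal rule. If $q$ satisfies (4) and $\Delta\le\ell_q$ is finite, then every $d\in S(g,H,\Delta)$ satisfies

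$$pred(d)\ge pred(\Delta q/\|q\|)\ge\tfrac12\tau G\Delta. \tag{17}$$

This is their basic estimate [3], and it gives (A) with $a=\tau/2$. It remains to choose $q$ so that (B) holds.

The Cauchy length is $G$ divided by the mean of the eigenvalues of $H$, weighted by the squared components of $g$. A tiny component along a large eigenvalue can dominate this mean. We therefore use the median.

Let $\Pi_\xi$ be the orthogonal projection onto the span of the eigenvectors of $H$ with eigenvalues at most $\xi$. Let $\bar\xi$ be the smallest eigenvalue with $\|\Pi_{\bar\xi}g\|^2\ge G^2/2$. Define

$$\bar q=-\Pi_{\bar\xi}g,\qquad \ell^{\mathrm{med}}(g,H)=\max\{\ell_{\bar q},\ell_{-g}\}. \tag{18}$$

One eigendecomposition of $H_k$ gives this radius and can be reused for all sub-problems at $x_k$.

**Theorem 9** The rule (18) satisfies (A) with $a=1/\sqrt8$ and (B) with $b=1/4$. Hence, under (H1)–(H3), it satisfies (14) with a constant depending only on the parameters.

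**Proof.** Both $\bar q$ and $-g$ satisfy (4) with $\tau=1/\sqrt2$, so (17) gives (A).

Let $\ell^{\mathrm{med}}<\infty$. Then $0<\bar q^TH\bar q\le\bar\xi\|\bar q\|^2$, so

$$\ell^{\mathrm{med}}\ge\|\bar q\|/\bar\xi\ge G/(\sqrt2\,\bar\xi).$$

Suppose that a step at this radius has $\|Hd\|<G/4$. Then $\lambda>0$, $r=\ell^{\mathrm{med}}$ and $\lambda r<5G/4$. Hence $\lambda<\frac54\sqrt2\,\bar\xi$.

At least half of $G^2$ lies on eigenvalues $\xi_i\ge\bar\xi$. For these, $|(Hd)^{(i)}|=|g^{(i)}|\,\xi_i/(\xi_i+\lambda)$. Therefore

$$\|Hd\|\ge\frac{G/\sqrt2}{1+\frac54\sqrt2}=\frac{G}{\sqrt2+5/2}>\frac G4,$$

a contradiction. ∎

Next we consider two radii that need only one Hessian-vector product. By Corollary 8, the Cauchy length has no bound under (H1)–(H3) alone. We add the following assumption.

**(H4)** $\|\nabla^2f(x)\|\le M_0$ for all $x$.

**Theorem 10** Suppose that (H1)–(H4) hold with $\nu=1$, and that $\kappa:=M_0/\sqrt{L\varepsilon}\ge1$.

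(a) If $\ell_k=\ell_{-g_k}$, then

$$T\le C\big(DM_0^{1/5}L^{2/5}\varepsilon^{-8/5}+\Lambda+\ln\kappa\big).$$

(b) The leading term in (a) is sharp. Fix $n\ge2$ and $D,L,M_0,\bar\Delta_0>0$. For every sufficiently small $\varepsilon$, some function satisfying (H1), (H2) and (H4) forces at least $cDM_0^{1/5}L^{2/5}\varepsilon^{-8/5}$ iterations of that method, where $c>0$ is absolute.

(c) Let $\tau\in(0,1)$. Take $q_k=d_{k-1}$ if $k\ge1$ and this direction satisfies (4) at $x_k$, and $q_k=-g_k$ otherwise. If $\ell_k=\ell_{q_k}$, then

$$T\le C\big((1+\ln\kappa)DL^{1/2}\varepsilon^{-3/2}+\Lambda+\ln\kappa\big).$$

The constants $C$ depend only on the parameters and, in (c), on $\tau$.

**Proof.** By (17), Lemmas 1 and 2 apply in (a) and (c). In (a) put $\tau=1$. Take the largest $\sigma\le1/10$ that satisfies (11) and, in (c), also $2\sigma^2\le1-\tau$.

For a short iteration that is not final, put $\Phi_k=G_k^2/r_k$. Since $r_k=\ell_k\ge\tau G_k/M_0$ and $M_0=\kappa\varepsilon/h$,

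$$\frac{\varepsilon^2}{r_*}<\Phi_k\le\frac{M_0G_k}{\tau}\le\frac{\kappa G_k}{\tau\varepsilon}\cdot\frac{\varepsilon^2}{r_*}. \tag{19}$$

We will find $W\ge1$ such that, whenever $k+1$ is short and not final,

$$\Phi_{k+1}\le\tfrac12\Phi_k\ \ \text{if $k$ is short},\qquad \Phi_{k+1}\le WK_k^5\,\varepsilon^2/r_*\ \ \text{if $k$ is long}. \tag{20}$$

Given (20), a long iteration $k$ is followed by at most $1+\log_2(WK_k^5)$ consecutive short, non-final iterations. An initial sequence of such iterations is bounded in the same way using (19). Lemmas 1 and 2 then give

$$T\le C\Big((1+\ln W)\frac{D}{\varepsilon r_*}+\Lambda+\ln\kappa+\ln\frac h{r_*}\Big). \tag{21}$$

Below we drop the index $k$ and write $+$ for $k+1$.

*Part (a).* Take $r_*=\sigma h\kappa^{-1/5}$, so that $Lr_*^2\le\sigma^2\varepsilon$ and $M_0L^2r_*^5=\sigma^5\varepsilon^3$. Put $w=-\lambda d$ and $t=\lambda r/G$. By (10),

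$$G_+\Phi_+=g_+^TH_+g_+\le w^THw+2\|Hw\|\|e\|+M_0\|e\|^2+LrG_+^2. \tag{22}$$

By (7) and (8),

$$w^THw\le t^2(1-t)G^3/r,\qquad \|Hw\|\le t(1+t)G^2/r.$$

Let $k$ be short. Then $\|e\|\le\min\{G,G_+\}/100$ and $tG\le1.01G_+$. The first two terms on the right of (22) total at most

$$tG\,\Phi\,[\,t(1-t)+(1+t)/50\,]\le0.29\,G_+\Phi.$$

The third is at most $\sigma^5\varepsilon^3/r\le10^{-5}G_+\Phi$. The fourth equals $Lrr_+\Phi_+\le0.01G_+\Phi_+$. Hence $\Phi_+\le\Phi/2$.

Let $k$ be long. By (12), the four terms are at most $4K^3$, $12\sigma^2K^3$, $\sigma^5K^4$ and $9\sigma^2K^5$ times $\varepsilon^3/r_*$, respectively. Since $G_+>\varepsilon$, (20) holds with $W=5$. Now (21) gives (a).

*Part (c).* Take $r_*=\sigma h$. For long $k$, (12) and (19) give (20) with $W=3\kappa/\tau$. For short $k$, (8) and (10) give

$$-g_+^Td\ge(G_+-2\|e\|)r\ge(1-2\sigma^2)G_+r,$$

$$d^TH_+d\le(G-\lambda r+Lr^2)r\le(1.02G-G_+)r.$$

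The first inequality shows that $q_+=d$. Since $r_+=\ell_+$ is finite, $d^TH_+d>0$. By (5),

$$\Phi_+\le\frac{G_+(1.02G-G_+)}{0.98\,r}\le\frac{G^2}{2r}.$$

Thus (20) holds, and (21) gives (c).

*Part (b).* Put $z=(c_0\kappa^2)^{-1/5}\le1$, and take

$$g=2\varepsilon(1,z)^T,\qquad H=\mathrm{diag}(0,M_0/2),$$

extended by zeros if $n>2$. Let $d$ solve (2) at the radius $\ell_{-g}$. Since $g$ is not in the range of $H$, we have $\lambda>0$. So $d$ is unique, and

$$\frac{4h}{\kappa z^2}\le r=\ell_{-g}\le\frac{12h}{\kappa z^2},\qquad \|Hd\|\le2\varepsilon z.$$

Apply Lemma 5 with $\delta=pred(d)\le3\varepsilon r$, $\omega=0$, $R=12c_0h$ and $N=\lfloor D/(2\delta)\rfloor$. Then $E\le3\varepsilon zr$ and $\beta\le6\varepsilon/R$, so

$$c_0E/r^3\le\tfrac3{16}c_0L\kappa^2z^5\le L/2,\qquad c_0\beta/R\le L/2.$$

This gives (H2). For small $\varepsilon$ we also have $r\le\bar\Delta_0$, $c_0(E+\beta R^2)\le D/2$, and

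$$\|\nabla^2f\|\le M_0/2+L(r+R)/2\le M_0.$$

Starting from $x_0=0$, the algorithm visits $0,d,\dots,Nd$, with $\rho_k=1$ at each step between them. It therefore makes at least $N+1\ge D/(6\varepsilon r)$ iterations. Since $r\le12c_0^{2/5}h\kappa^{-1/5}$, this proves (b). ∎

Steepest descent and the traditional Newton trust region method both have worst-case order $\varepsilon^{-2}$ [11, 12]. By Theorem 10, limiting the step of the second method to the Cauchy length lowers the exponent to $8/5$.

Finally we consider the local rate. The first example in Corollary 8 shows that any rule satisfying (A) cuts off some Newton steps, however small the gradient. The usual argument that the constraint becomes inactive is therefore unavailable. Superlinear convergence still holds for the Cauchy length and for (18).

**Theorem 11** Suppose that (H2) holds and that $\ell(g,H)\ge\ell_{-g}$ for positive definite $H$. Suppose that Algorithm 1 with $\varepsilon=0$ generates an infinite sequence converging to $x_*$, where $\nabla f(x_*)=0$ and $\nabla^2f(x_*)$ is positive definite. Then there is a constant $C$, depending on the run, such that

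$$G_k\le(C\ln k/k)^k\quad\text{for all large }k.$$

**Proof.** For large $k$, the spectrum of $H_k$ lies in an interval $[m_1,m_2]$ with $m_1>0$. Trial steps satisfy $r_k\le G_k/m_1$ and $pred_k\ge m_1r_k^2/2$, so $\rho_k\to1$ by (9). Eventually no step is rejected and $r_k<\bar\Delta$.

Put

$$Q_k=g_k^TH_kg_k/G_k^2,\qquad t_k=\lambda_kr_k/G_k,\qquad \theta_k=G_{k+1}/G_k.$$

By (10), $\theta_k=t_k+O(G_k^\nu)$. If $\lambda_k>0$, then $r_k=\ell_k\ge G_k/Q_k$, and (8) gives

$$m_1\le d_k^TH_kd_k/r_k^2\le(1-t_k)Q_k. \tag{23}$$

Thus $t_k\le1-m_1/m_2$ in all cases, and $G_k$ eventually decreases geometrically. Discarding finitely many iterations affects only $C$. So we may assume that these properties hold from $k=0$, and that $G_0\le1/2$ is as small as needed.

Call $k$ *fast* if $\theta_k\le G_k^{\nu/2}$. If $k$ is not fast, then $\|e_k\|/G_{k+1}=O(G_k^{\nu/2})$. Hence $\lambda_k>0$, and the unit vectors $g_{k+1}/G_{k+1}$ and $-d_k/r_k$ differ by $O(G_k^{\nu/2})$. By (23) and (H2),

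$$Q_{k+1}\le Q_k-m_1\theta_k+O(G_k^{\nu/2}).$$

If $k$ is fast, then $Q_{k+1}\le Q_k+m_2$ and $\theta_k\le1$.

Let $p$ of the first $k$ iterations be fast. Summation gives $\sum_{j<k}\theta_j\le C'(p+1)$ for a constant $C'$. The inequality of arithmetic and geometric means and the definition of a fast iteration give, respectively,

$$G_k\le\big(C'(p+1)/k\big)^k,\qquad G_k\le2^{-(1+\nu/2)^p}.$$

If $(1+\nu/2)^p\ge k^2$, the second bound proves the claim. Otherwise $p=O(\ln k)$, and the first one does. ∎

## 5. CONCLUSIONS AND FUTURE WORKS

For Algorithm 1 with exact Hessians and exact sub-problem solutions, conditions (A) and (B) characterize the radius rules with uniformly optimal complexity. The characterization is the same for all Hölder exponents and all fixed memory lengths. The angle condition of Shi and Guo supplies (A), and the median direction supplies (B). For bounded Lipschitz Hessians, the Cauchy length has exponent exactly $8/5$ when $n\ge2$, and the previous-step direction is optimal up to a logarithm.

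Several questions remain open. We have not treated quasi-Newton matrices or inexact sub-problem solutions, and we have made no numerical comparison. The local rate proved here is superlinear, whereas the modified-ratio method in [15] retains Newton's rate. Finally, the constant in (13) grows quadratically in $M$ when $\eta_{\max}<1$, but exponentially when $\eta_{\max}=1$. We do not know whether this difference is real. If it is, it would establish a worst-case advantage of the convex combination (6) over the pure maximum.
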